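# On the error-correcting capacity of hidden nodes without bias in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines whose binary hidden nodes carry no bias are poor associative memories when the patterns are copied into the weights. We ask whether this is due to the storage rule or to the nodes. We allow arbitrary real weights, arbitrary visible biases and any number of hidden nodes. We require that one Gibbs sweep restore each of $P$ random patterns on $N$ spins exactly from a corrupted copy, with failure probability at most $N^{-3}$. For a single error we prove that the capacity has a sharp threshold at
$$P=\frac{\sqrt{\pi/8}}{1-\ln 2}\,N^{3/2}\ln N ,$$
below which $O(N\ln N)$ hidden nodes suffice. For $r\le N/\ln^2N$ randomly placed errors, the capacity is of order $N\sqrt{N/r}\,\ln(N/r)$. Under the same criterion, Gaussian and truncated Gaussian (ReLU) nodes without bias store only $O(N)$ patterns. For small basins, optimizing the weights thus reverses the Hebbian ranking of these priors.

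## I. Introduction

Energy-based models with latent variables serve both as generative models and as associative memories. The Restricted Boltzmann Machine (RBM) is the simplest of them. With Gaussian hidden nodes and weights equal to the patterns, it is the Hopfield model [1], whose critical load is $P/N\approx0.14$ [2]. Other hidden priors generate interactions of all orders, and one would like to know which prior makes the best memory.

This question has mostly been studied with the patterns themselves as weights. Replica computations show that binary hidden nodes impair retrieval [3] and that ReLU nodes improve it [4]. Genovese proved that retrieval is poor for priors with tails lighter than Gaussian [5]. Bonnaire, Catania, Decelle and Seoane [6] copied each pattern on an extensive number of binary nodes, using $O(N^2)$ nodes in total. Without hidden biases, their machine approaches the Hopfield capacity only in the limit of many copies, and it loses recall at zero temperature. Truncated Gaussian nodes reach about twice the Hopfield value, and hidden biases raise the capacity further. They attribute the weakness of binary nodes to their saturating response.

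Since Gardner's work [7], it is customary to separate a storage rule from an architecture by optimizing over all weights. With thresholds and an unlimited hidden layer, one node per pattern already gives exponential capacity [8], and distributed threshold codes are studied in [9]. Without thresholds, fixed points remain easy to obtain. Alemi and Abbara [10] found exponentially many, as a function of the width, in an autoencoder with a random encoder and a separately trained decoder. They gave preliminary arguments that this growth does not survive one flipped input. Likewise, the fixed points that self-couplings create in the Hopfield model at $P\gg N$ [11] do not correct a single error [12].

We therefore ask how many random patterns an RBM without hidden biases can actually correct, given any weights and any width. We are not aware of an earlier answer. For correction in one sweep, we show that width cannot replace a bias, since the capacity remains polynomial. We also show that saturation helps: of the three priors considered here, only the binary one has superlinear capacity.

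## II. Definition of the model

The machine has visible spins $s\in\{\pm1\}^N$ and hidden nodes $\tau_1,\dots,\tau_{N_h}$, with joint law
$$
p(s,d\tau)\propto\exp\Big(b\cdot s+\sum_{a=1}^{N_h}\tau_a\,w_a\cdot s\Big)\prod_a p_h(d\tau_a).
$$
The prior $p_h$ is *binary* (uniform on $\pm1$), *Gaussian* (standard), or *truncated Gaussian* (standard, conditioned on $\tau>0$). The width $N_h$, the weights $w_a\in\mathbb R^N$ and the visible biases $b$ are arbitrary. The temperature and the variance of the prior are absorbed in them. We call such a machine *bias-free*, because the hidden nodes receive no field of their own. A *sweep* draws $\tau$ given $s$, and then a new $s$ given $\tau$.

The patterns $\xi^1,\dots,\xi^P$ are independent and uniform on $\{\pm1\}^N$, and the machine may depend on them in any way. "With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$. For $R\subset\{1,\dots,N\}$, let $\xi^R$ be $\xi$ with the spins in $R$ flipped. We use a one-step criterion, as in [13].

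**Definition.** A machine *corrects $r$ errors* if, for every pattern $\xi$ and every $|R|\le r$, a sweep from $\xi^R$ ends at $\xi$ with probability at least $1-N^{-3}$. It *corrects $r$ random errors* if this holds for every pattern when $R$ is a uniform $r$-subset, with the probability including the choice of $R$.

The first property implies the second. Both differ from the thermodynamic retrieval studied in [6], which tolerates a fraction of wrong spins.

Let $f(h)$ be the mean of a hidden node in a field $h$, minus its mean in zero field. Then $f'\in(0,1]$ is the variance of the node. For the three priors, $f'$ is respectively $\cosh^{-2}h$, constant, and increasing. The last case follows from the convexity of the normal hazard rate [14].

We write $\mathbb E$ for the average over a uniform $\xi$, $\hat{\mathbb E}$ for the average over the $P$ patterns, and $\mathbb E_R$ for the average over $r$-subsets. Set $\delta=r/N$. For a node with weights $w$, put
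$$
h=w\cdot\xi,\qquad u=\sum_{i\in R}w_i\xi_i,\qquad\text{so that}\quad w\cdot\xi^R=h-2u .
$$
The mean field that this node exerts on the wrong spins, counted positively when it corrects them, is proportional to
$$
g_w(\xi)=\delta^{-1}\mathbb E_R\big[u\,f(h-2u)\big]=hf(h)-D_w(\xi),\tag{1}
$$
where
$$
D_w(\xi)=\delta^{-1}\mathbb E_R\big[\,|u|\,|f(w\cdot\xi)-f(w\cdot\xi^R)|\,\big].
$$
The first term in (1) is a signal. The second is a reaction: the wrong spins move the hidden node, which then confirms them. The substitution $\xi\to\xi^R$ preserves the uniform law, changes $u$ into $-u$, and changes $h-2u$ into $h$. Hence
$$
\mathbb E g_w=-A(w),\qquad \mathbb E D_w=2A(w),\qquad A(w):=\mathbb E[hf(h)].\tag{2}
$$
On average, the reaction is exactly twice the signal. A useful node must therefore be tuned to the patterns well enough to avoid about half of its reaction.

Section III treats binary nodes and a single error, and Section IV treats larger basins. Section V compares the result with other priors and with biased nodes. The proofs of the capacity bounds are given in the appendices.

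## III. Binary hidden nodes and a single error

**Theorem 1.** *Let $c_*=\sqrt{\pi/8}/(1-\ln2)\approx2.04$, and fix $\varepsilon>0$.*

*(a) If $P\ge(c_*+\varepsilon)N^{3/2}\ln N$, then w.h.p. no bias-free binary machine corrects one random error.*

*(b) If $P\le(c_*-\varepsilon)N^{3/2}\ln N$, then w.h.p. some bias-free binary machine with $b=0$ and $N_h=O(N\ln N)$ corrects one error.*

The constant has a simple heuristic origin. Take a saturated node, $f=\operatorname{sign}$, with all $|w_i|\approx1$. It reacts to one flipped spin only if the pattern lies in the slab $|w\cdot\xi|<2$. This slab holds $4P/\sqrt{2\pi N}$ patterns on average, and by (2) we need it to hold half as many. Define
$$
J(x)=1-x+x\ln x .
$$
A Poisson estimate gives the probability of such a depletion as $\exp[-4PJ(\tfrac12)/\sqrt{2\pi N}]$. A relative change of order $N^{-1/2}$ in the weights renews the content of the slab, so there are about $N^{N/2}$ independent directions to try. The two exponents balance at $P=c_*N^{3/2}\ln N$.

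Each useful node thus solves a soft, small-margin version of the $u$-function perceptron [15]. It encodes no particular pattern, but places its hyperplane where few patterns lie.

Two difficulties separate this count from a proof. Part (a) must exclude every weight vector, including sparse, lattice and multiscale ones, as well as any cooperation between nodes. Part (b) must make the field on each spin correct, although one node contributes a signal of relative size $N^{-1/2}$ only. We handle the first in Appendices A–C and the second in Appendix D.

## IV. Larger basins of attraction

With $r$ errors the slab widens by a factor $\sqrt r$, and the number of independent directions falls to about $(N/r)^{N/2}$. This suggests the scale
$$
P_r=N\sqrt{N/r}\,\ln(N/r).
$$

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold w.h.p. for bias-free binary machines.*

*(a) If $1\le r\le N/2$ and $P\ge CP_r$, no machine corrects $r$ random errors.*

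*(b) If $1\le r\le N/\ln^2N$ and $P\le cP_r$, some machine with $N_h=O(N\ln N)$ corrects $r$ random errors.*

*(c) Fix $\varepsilon>0$. If $1\le r\le N^{1/2-\varepsilon}$ and $P\le c\,\varepsilon P_r$, some machine with $N_h=O(rN\ln N)$ corrects $r$ errors.*

The capacity is therefore superlinear up to $N/\ln^2N$ random errors. When a fixed fraction of the spins must be corrected, part (a) limits it to $O(N)$. The linear scaling found in [6] is then the best possible for one-sweep recall, whatever the storage rule.

## V. Comparison with Gaussian, rectified and biased nodes

### A. Unbounded responses

A Gaussian or rectified node reacts on a finite fraction of all configurations, so it has no thin slab to avoid.

**Theorem 3.** *Consider bias-free machines with Gaussian or truncated Gaussian nodes. There is a universal $C$ such that, if $P\ge CN$ and $1\le r\le N/2$, then w.h.p. no machine corrects $r$ random errors. If $P\le N/8$, then w.h.p. some machine corrects one error.*

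The first statement is proved in Appendix B. The second is the known projection rule [16]. Let $\Pi=\sum_aw_aw_a^{\mathsf T}$ be the orthogonal projector on the span of the patterns. By the Bai–Yin theorem [17] and interlacing, the smallest eigenvalue of their Gram matrix is w.h.p. at least $((1-8^{-1/2})^2-o(1))N$. Each $\Pi_{ii}$ is at most $P$ divided by this eigenvalue, so $|\Pi_{ij}|\le\max_i\Pi_{ii}<1/3$.

It follows that $\xi_j(\Pi\xi^R)_j\ge1/3$ for every pattern, every $j$ and every $|R|\le1$. Gaussian nodes with weights $\beta w_a$ produce a visible field that, divided by $\beta^2$, tends to $\Pi s$ as $\beta\to\infty$. Pairs of truncated nodes with weights $\pm\beta w_a$ do the same.

### B. The effect of a hidden bias

The following standard construction (compare [8]) shows which hypotheses the upper bounds need. If $P\le e^{N/100}$, Hoeffding's inequality gives $|\xi^\mu\cdot\xi^{\mu'}|<N/4$ for all $\mu\ne\mu'$ w.h.p. Assign to each pattern two binary nodes with weights $\beta\xi^\mu$ and biases $\pm\beta N/2$. Together they form a ternary node of the kind introduced in [6]. From a cue with at most $N/8$ errors, all pairs cancel at large $\beta$ except the correct one. Hidden biases therefore give exponential capacity.

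One can imitate these biases by sacrificing a spin. Apply the construction to spins $2,\dots,N$, and replace each bias by an equal coupling to $s_1$. Flipping $s_1$ only exchanges the two nodes of each pair. This bias-free machine restores spins $2,\dots,N$ for exponentially many patterns, while $s_1$ keeps its initial value. At zero temperature it fails on $r\le(N-1)/8$ random errors with probability $r/N$. The requirement that every spin be correctable is thus essential, and the tolerance $N^{-3}$ cannot be replaced by a constant.

## VI. Conclusion

We determined the one-sweep capacity of bias-free binary RBMs, with its leading constant for one error and up to constant factors for $r\le N/\ln^2N$ random errors. In this range it exceeds the capacity of bias-free Gaussian and ReLU machines by a diverging factor. The reason is that saturation confines the reaction of a node to a thin slab, which the weights can be chosen to avoid.

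The results have three limitations. First, the construction proves existence and gives no efficient learning rule. Second, its machines have many spurious fixed points: the estimates of Appendix D also show that a configuration drawn independently of the patterns is typically left unchanged. Third, the upper bounds concern one sweep. Whether several sweeps can improve the exponent $3/2$ remains open.

## References

[1] A. Barra, A. Bernacchia, E. Santucci and P. Contucci, Neural Netw. **34**, 1 (2012).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] A. Barra, G. Genovese, P. Sollich and D. Tantari, Phys. Rev. E **97**, 022310 (2018).

[4] J. Tubiana and R. Monasson, Phys. Rev. Lett. **118**, 138301 (2017).

[5] G. Genovese, arXiv:2205.07087.

[6] T. Bonnaire, G. Catania, A. Decelle and B. Seoane, arXiv:2506.10552.

[7] E. Gardner, J. Phys. A **21**, 257 (1988).

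[8] E. B. Baum, J. Moody and F. Wilczek, Biol. Cybern. **59**, 217 (1988).

[9] M. Shafiei Kafraj, D. Krotov and P. E. Latham, arXiv:2601.00984.

[10] A. Alemi and A. Abbara, arXiv:1705.07441.

[11] V. Folli, M. Leonetti and G. Ruocco, Front. Comput. Neurosci. **10**, 144 (2017).

[12] J. Rocchi, D. Saad and D. Tantari, arXiv:1704.07741.

[13] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory **33**, 461 (1987).

[14] M. R. Sampford, Ann. Math. Stat. **24**, 130 (1953).

[15] B. Aubin, W. Perkins and L. Zdeborová, J. Phys. A **52**, 294003 (2019).

[16] L. Personnaz, I. Guyon and G. Dreyfus, J. Physique Lett. **46**, 359 (1985); I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[17] Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[19] L. Devroye, J. Multivariate Anal. **12**, 72 (1982); J. Komlós, J. Pach and G. Woeginger, Discrete Comput. Geom. **7**, 163 (1992).

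[20] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

[21] D. Haussler, J. Combin. Theory A **69**, 217 (1995).

[22] A. D. Wyner, IEEE Trans. Inf. Theory **21**, 163 (1975); P. Cuff, IEEE Trans. Inf. Theory **59**, 7071 (2013).

[23] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).

## Appendix A: Reduction to a single hidden node

Below, $|\cdot|$ is the Euclidean norm and $N$ is large. The constants $c,C>0$ may change from line to line, and never depend on $N$, $r$ or the machine.

For $0<\gamma\le1/2$, let $\mathcal E_\gamma$ be the event on which:

1. the vector $m=\hat{\mathbb E}\xi$ satisfies $|m|\le\gamma$;
2. $\|\hat{\mathbb E}\xi\xi^{\mathsf T}-\mathrm{Id}\|_{\rm op}\le\gamma$;
3. $|\hat{\mathbb E}1_S-\mathbb E1_S|\le\gamma$ for every set $S=\{\xi:v\cdot\xi\in I,\ v'\cdot\xi\in I'\}$, where $v,v'\in\mathbb R^N$ and each of $I,I'$ is an interval or the complement of one.

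These sets have VC dimension $O(N)$. By the VC inequality and the standard sub-Gaussian estimates of means and covariances [18], there is a $C_\gamma$ such that $\mathcal E_\gamma$ holds w.h.p. whenever $P\ge C_\gamma N$.

Put $\ell(w)=\min(|w|,|w|^2)$ for binary nodes, and $\ell(w)=|w|^2$ for the other two priors.

**Lemma 1.** *Fix $\gamma$. Suppose that $\mathcal E_\gamma$ holds and that $\hat{\mathbb E}g_w\le-2\gamma\,\ell(w)$ for all $w$. Then, for large $N$, no bias-free machine corrects $r$ random errors.*

*Proof.* Suppose that one does. Subtract from each $\tau_a$ its zero-field mean and absorb the difference in $b$. Let $\langle\cdot\rangle$ denote the average over a uniformly chosen pattern $\xi$, over $R$, and over $\tau$ given $\xi^R$. Let $\|\cdot\|$ be the associated $L^2$ norm. Set
$$
H=b+\sum_aw_a\tau_a,\qquad\Lambda=\sum_a\ell(w_a).
$$
Let $\mathcal G$ be the event that $\xi_iH_i\ge1$ for all $i$. Outside $\mathcal G$, the sweep fails with conditional probability at least $1/(1+e^2)>1/9$. So $\mathcal G^c$ has probability at most $9N^{-3}$.

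We have $|f(h)|\le|h|$, and also $|f|\le1$ in the binary case. Property 2 then gives, for each $R$,
$$
|w|\,\big(\hat{\mathbb E}f(w\cdot\xi^R)^2\big)^{1/2}\le\sqrt2\,\ell(w).\tag{A1}
$$
Given the cue, the $\tau_a$ are independent with variance at most one. Therefore
$$
\Big\|\sum_aw_a\tau_a\Big\|\le\sqrt2\Lambda+\Big(\sum_a|w_a|^2\Big)^{1/2}\le4(1+\Lambda).
$$
For each $i$, the event $\mathcal G\cap\{\xi_ib_i\le0\}$ has probability at least $1/5$ by property 1. On it, $|b_i|\le|\sum_aw_{ia}\tau_a|$. Hence $|b|^2\le5\|\sum_aw_a\tau_a\|^2$, and $\|H\|\le C(1+\Lambda)$.

Now consider $X=\sum_{i\in R}(\xi_i-m_i)H_i$. On $\mathcal G$ we have $X\ge r/2$, and always $|X|\le2\sqrt r\,|H|$. By Cauchy–Schwarz,
$$
\langle X\rangle\ge\tfrac r2(1-9N^{-3})-C\sqrt r\,N^{-3/2}(1+\Lambda)>-C\sqrt r\,N^{-3/2}\Lambda .
$$
On the other hand, $b$ drops out of $\langle X\rangle$ because $\hat{\mathbb E}(\xi_i-m_i)=0$. Using (A1) and $\mathbb E_R\sum_{i\in R}|m_iw_i|\le\delta\gamma|w|$, we get
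$$
\langle X\rangle=\sum_a\Big(\delta\,\hat{\mathbb E}g_{w_a}-\mathbb E_R\Big[\sum_{i\in R}m_iw_{ia}\;\hat{\mathbb E}f(w_a\cdot\xi^R)\Big]\Big)\le-(2-\sqrt2)\gamma\delta\Lambda .
$$
Since $\delta/(\sqrt r\,N^{-3/2})=\sqrt{rN}\to\infty$, the two bounds contradict each other. ∎

## Appendix B: Derivation of the upper bound for unsaturated nodes

**Lemma 2.** *On $\mathcal E_\gamma$, for each of the three priors and all $w$,*
$$\hat{\mathbb E}g_w\le-A(w)+15\sqrt\gamma\,|w|^2 .$$

*Proof.* Let $\omega$ be $f'$ or $1-f'$. It takes values in $[0,1]$, and its superlevel sets are intervals or complements of intervals. For any $v,v'$,
$$
\min\{(v\cdot\xi)^2,\gamma^{-1/2}|v|^2\}\,\omega(v'\cdot\xi)=\int_0^{\gamma^{-1/2}|v|^2}\!\!\int_0^11\{(v\cdot\xi)^2>x,\ \omega(v'\cdot\xi)>x'\}\,dx'dx .
$$
By property 3, the empirical and true means of this function differ by at most $\sqrt\gamma|v|^2$. Since $\mathbb E(v\cdot\xi)^4\le3|v|^4$, the truncation lowers the true mean by at most $3\sqrt\gamma|v|^2$. Thus
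$$
(\hat{\mathbb E}-\mathbb E)[(v\cdot\xi)^2\omega(v'\cdot\xi)]\ge-4\sqrt\gamma|v|^2 .
$$
Using both choices of $\omega$ together with property 2, we obtain
$$
\big|(\hat{\mathbb E}-\mathbb E)[(v\cdot\xi)^2f'(v'\cdot\xi)]\big|\le5\sqrt\gamma\,|v|^2 .
$$
Apply this inside the representations
$$
hf(h)=\int_0^1h^2f'(xh)\,dx,\qquad D_w=\frac2\delta\,\mathbb E_R\int_0^1u^2f'(h-2xu)\,dx .
$$
As $\mathbb E_R\sum_{i\in R}w_i^2=\delta|w|^2$, the total error is at most $15\sqrt\gamma|w|^2$. Equation (2) completes the proof. ∎

For Gaussian nodes, $A(w)=|w|^2$. For truncated nodes, $f$ is convex and increasing with $f'(0)=1-2/\pi$, so $A(w)\ge f'(0)|w|^2/2$. Lemmas 1 and 2, with a small universal $\gamma$, prove the first statement of Theorem 3.

For binary nodes, the Paley–Zygmund inequality shows that $h^2\ge|w|^2/2$ with probability at least $1/12$. Hence $A(w)\ge c_K|w|^2$ whenever $|w|\le K$. For every fixed $K$ and all small enough $\gamma$, the hypothesis of Lemma 1 therefore holds on $\mathcal E_\gamma$ for $|w|\le K$.

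## Appendix C: Derivation of the upper bound for saturated binary nodes

### 1. A uniform lower tail

We use symmetrization with a large auxiliary sample, as in [19].

**Lemma 3.** *Let $K\ge20$ be an integer, and let $x>0$ satisfy $x':=(x+1/K)/(1-3/K)<1$. Let $\mathcal F$ be a class of functions $\{\pm1\}^N\to[0,1]$ with $\mathbb EG\ge p$ for all $G\in\mathcal F$, where $Pp\ge4K$. Suppose that, for every probability measure $Q$, some family of at most $\mathcal N$ functions with values in $[0,1]$ approximates every $G\in\mathcal F$ within $p/K^2$ in $L^1(Q)$. Then*
$$
\Pr\big(\exists G\in\mathcal F:\ \hat{\mathbb E}G\le x\,\mathbb EG\big)\le2\mathcal N\exp\big[-(1-3/K)Pp\,J(x')\big].
$$

*Proof.* Draw $(K-1)P$ further uniform points, and let $Q$ be the empirical law of all $KP$ points. Suppose $\hat{\mathbb E}G\le x\mathbb EG$ for some $G$. By Chebyshev's inequality, $QG\ge(1-2/K)\mathbb EG$ with conditional probability at least $1/2$. The approximant $G'$ of $G$ then satisfies
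$$
QG'\ge(1-3/K)\mathbb EG\ge(1-3/K)p,\qquad\hat{\mathbb E}G'\le(x+1/K)\mathbb EG\le x'\,QG' .
$$
Given $Q$, the patterns are a sample without replacement from the $KP$ points. The Chernoff bound applies to such samples [20], and gives $\Pr(\hat{\mathbb E}G'\le x'QG'\mid Q)\le\exp[-P\,QG'\,J(x')]$. Sum over the approximants with $QG'\ge(1-3/K)p$. ∎

### 2. Covering the reactions

Let $f=\tanh$ and $|w|\ge K\ge20$. We have $0\le|h|-h\tanh h\le1$, and $\mathbb E|h|\ge|w|/\sqrt3$ by Hölder's inequality. Therefore
$$
|w|\ge A(w)\ge(1-2/K)\,\mathbb E|h|\ge|w|/2 .\tag{C1}
$$
For $v\in\mathbb R^N$ and $y(\xi)=\tanh(w\cdot\xi)$, write $u_v=\sum_{i\in R}v_i\xi_i$ and define
$$
T_v=\mathbb E_R|u_v|,\qquad\Delta_{v,y}=\mathbb E_R\big[|u_v|\,|y(\xi)-y(\xi^R)|\big],\qquad G_{v,y}=\min(1,\Delta_{v,y})\,1\{T_v\le1\}.
$$
For fixed $v$ and $Q$, there is a measure $Q'$ of mass at most $2$ such that $Q|G_{v,y}-G_{v,y'}|\le Q'|y-y'|$ for all $y,y'$.

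Haussler's theorem [21] states that a class of $[0,1]$-valued functions of pseudo-dimension $d$ has, under any probability measure, an $L^1$ cover of radius $\epsilon$ with at most $e(d+1)(2e/\epsilon)^d$ elements. The functions $y$ have pseudo-dimension at most $N$. If $v$ ranges over a finite set $V$, we may therefore take
$$
\mathcal N=|V|\,e(N+1)\,(8eK^2/p)^N\tag{C2}
$$
in Lemma 3.

We now assign to each $w$ a scale $B$ and a vector $v\in V$ such that, on $\mathcal E_\gamma$, the function $G_w=G_{v,y}$ satisfies
$$
B\,\hat{\mathbb E}G_w\le\hat{\mathbb E}D_w+\kappa|w|,\qquad B\,\mathbb EG_w\ge2A(w)-\kappa|w| .\tag{C3}
$$
Here $\kappa=C_0K^{-1/2}$ with a universal $C_0\ge1$, and $K$ is large enough that $\kappa<1/6$. The second inequality will not use $\mathcal E_\gamma$.

*One error.* Take $B=\max(\|w\|_1,K|w|)$. Obtain $v_i$ by rounding $N|w_i|/B$ down to the grid formed by $0$ and the numbers $N(1-1/K)^j\ge1/N$, $j\ge0$. Then $|V|\le(3K\ln N)^N$, $T_v\le1$, and
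$$
(1-1/K)\min(1,D_w/B)-2/N\le G_w\le D_w/B .
$$
By (1), $D_w\le|h|+\|w\|_1\le|h|+B$. Markov's inequality gives $\Pr(D_w>B)\le2A/B\le2/K$. Hence
$$
\mathbb E(D_w-B)_+\le\mathbb E[|h|;D_w>B]\le|w|\sqrt{2/K}.
$$
Since $B\le\sqrt N|w|$ for $N\ge K^2$, this proves (C3).

The quantity $\mathbb E|h|$ is convex in $w$ and invariant under permutations and sign changes of the coordinates. Thus
$$
\mathbb E|h|\ge\frac{\|w\|_1}{N}\,\mathbb E\Big|\sum_i\xi_i\Big|=(1+o(1))\|w\|_1\sqrt{\frac2{\pi N}} .
$$
Also $\mathbb E|h|/(K|w|)\ge1/(K\sqrt3)$. By (C1)–(C3), we may take
$$
p=2(1-2\kappa)\sqrt{\frac2{\pi N}},\qquad\ln\mathcal N=\big(\tfrac12+o(1)\big)N\ln N .\tag{C4}
$$

*Any $r\le N/2$.* Take $B=K|w|/\sqrt\delta$ and $v^\circ=w/(\delta B)$. Then $\Delta_{v^\circ,y}=D_w/B$ and $|v^\circ|=1/(K\sqrt\delta)$. Let $V$ be a $K^{-2}$-net of the sphere of this radius, with $|V|\le(3K/\sqrt\delta)^N$, and let $v$ be the point nearest to $v^\circ$. Computing $\mathbb E_Ru_z^2$ shows that, for every $z$,
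$$
T_z\le\sqrt\delta\,|z|+\delta\,|z\cdot\xi| .
$$
So $|\Delta_{v,y}-D_w/B|\le2T_{v-v^\circ}$ has true and empirical means at most $5\sqrt\delta/K^2=5|w|/(KB)$.

Moreover $G_w\le\Delta_{v,y}$, with equality unless $T_v>1/2$. In that case $\delta|v\cdot\xi|>1/4$, and $\Delta_{v,y}\le2T_v\le16\delta^2(v\cdot\xi)^2$. The mean loss is thus at most $16\delta/K^2\le16|w|/(KB)$. This proves (C3), and we may take
$$
p=\frac{\sqrt\delta}{2K},\qquad\ln\mathcal N\le C_KN\ln(1/\delta).\tag{C5}
$$

### 3. Proof of Theorems 1(a) and 2(a)

Apply Lemma 3 with $x=\frac12+3\kappa$. In case (C4), the exponent in Lemma 3 is
$$
(1+o_K(1))\,P(1-\ln2)\sqrt{2/(\pi N)},
$$
where $o_K(1)\to0$ as $K\to\infty$. If $P\ge(c_*+\varepsilon)N^{3/2}\ln N$, it exceeds $\ln\mathcal N$ by a fixed factor once $K=K(\varepsilon)$ is large. In case (C5), fix a universal $K$ with $x'\le3/4$. The exponent is then at least $cP\sqrt\delta$, which exceeds $2\ln\mathcal N$ when $P\ge CP_r$.

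In both cases, w.h.p. $\hat{\mathbb E}G_w>x\,\mathbb EG_w$ for all $|w|\ge K$. By (C3) and (C1), on $\mathcal E_\gamma$,
$$
\hat{\mathbb E}D_w\ge(1+6\kappa)A(w)-2\kappa|w|\ge A(w)+\kappa|w| .
$$
It remains to bound the signal. Since $|(h\tanh h)'|\le2$, properties 2 and 3 and Chebyshev's inequality give
$$
\hat{\mathbb E}[hf(h)]-A(w)\le2\int_0^\infty\min\big(\gamma,\,2|w|^2/z^2\big)\,dz\le6\sqrt\gamma\,|w| .
$$
For small $\gamma$, we obtain $\hat{\mathbb E}g_w\le-\kappa|w|/2\le-2\gamma\ell(w)$ for all $|w|\ge K$. Appendix B covers $|w|\le K$. Finally, $P_r\ge0.9N$ for $r\le N/2$, so $\mathcal E_\gamma$ holds w.h.p. after enlarging $C$. Lemma 1 now proves both statements. ∎

## Appendix D: Construction of the machines

In this appendix, constants may depend on the fixed parameters $\eta$ and $\psi$ introduced below.

### 1. The law of the weights

Fix $0<\eta\le1/4$. Let $\nu$ be the law of $w$ with independent coordinates uniform on $\{z:1-\eta\le|z|\le1+\eta\}$, and let $\sigma^2$ be their variance.

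A *profile* is an even real Schwartz function $\psi$ with $-1<\inf\psi$ and $\psi\le1$, whose Fourier transform vanishes near $0$. Its cost is
$$
I(\psi)=\int J(1+\psi(z))\,dz .
$$
To build profiles, take an even, smooth, compactly supported $\rho$ with $0\le\rho<1$. Take also an even Schwartz function $\zeta$ with $\hat\zeta=1$ near $0$, and set
$$
\psi=-\rho+\rho*\zeta_L,\qquad\zeta_L(z)=\zeta(z/L)/L .
$$
As $L\to\infty$, the second term tends to zero uniformly and in $L^2$, so $I(\psi)\to\int J(1-\rho)$. We use two choices.

* **Profile A**, for $r=1$. We require $\psi\le-\frac12-\eta$ on $[-2-2\eta,\,2+2\eta]$. It can be chosen so that $I(\psi)\to4J(\frac12)=2(1-\ln2)$ as $\eta\to0$.
* **Profile B**, for general $r$. We take $\eta=1/4$ and require $\psi\le-3/4$ on $[-T,T]$, for a large universal $T$.

Put $\chi(h)=1+\psi(h/\sqrt r)$. The weights will be drawn from $\nu$ tilted by $\prod_\mu\chi(w\cdot\xi^\mu)$, which depletes the slabs.

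### 2. The field produced by one tilt

**Lemma 4.** *Let $|R|=k$, with either $k=r\le N/\ln^2N$ or $k\le r\le\sqrt N$. There is a $c_0>0$ such that, for large $N$ and all $\xi$ and $j$,*
$$
\int\xi_jw_j\operatorname{sign}(w\cdot\xi^R)\,\chi(w\cdot\xi)\,\nu(dw)\ge c_0N^{-1/2}.
$$

*Proof.* By symmetry take $\xi=(1,\dots,1)$. Put $z=h-u$ and $a_N=\sigma\sqrt{2/(\pi N)}$, and write $\mathbb E_\nu$ for the average over $w$. The constant term of $\chi$ contributes $\pm\mathbb E_\nu|h|/N=\pm(1+o(1))a_N$. The sign is plus for $j\notin R$ and minus for $j\in R$.

For $j\notin R$, exchangeability shows that the $\psi$ term equals $\mathbb E_\nu[z\,\psi(h/\sqrt r)\operatorname{sign}(h-2u)]/(N-k)$. Since $|z|\le|h|+|u|$, it is $O(\sqrt r/N)=o(a_N)$.

For $j\in R$, let $p_z$ be the density of $z$, which is independent of $u$. The $\psi$ term equals
$$
\frac1k\,\mathbb E_\nu\Big[u\int\psi(h/\sqrt r)\operatorname{sign}(h-2u)\,p_z(h-u)\,dh\Big].
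$$
The density $p_z$ is even. Fourier inversion gives $p_z(0)=(1+o(1))a_N/(2\sigma^2)$ and $\sup|p_z''|\le CN^{-3/2}$. Replacing $p_z(h-u)$ by $p_z(0)$ therefore costs $O(N^{-3/2}r^{3/2}k^{-1/2})$, which is $o(a_N)$ in both regimes. As $\psi$ is even, the $\psi$ term is then $(\Theta+o(1))a_N$, where
$$
\Theta=-\frac1{k\sigma^2}\,\mathbb E_\nu\Big[u\int_0^{2u}\psi(h/\sqrt r)\,dh\Big].
$$
For profile A, $\Theta\ge1+2\eta$. For profile B, the bound $\mathbb E_\nu u^4\le Ck^2$ gives
$$
\Theta\ge\frac32-\frac7{2k\sigma^2}\,\mathbb E_\nu\big[u^2;\,2|u|>T\sqrt r\big]\ge\frac32-\frac C{T^2}\ge\frac54,
$$
where $C$ is universal. The total for $j\in R$ is $(\Theta-1+o(1))a_N$, which proves the claim. ∎

### 3. The other tilts average out

The next lemma is a soft-covering argument in the sense of [22]. Because $\psi$ has no low frequencies, the tilts at two generic weight vectors are almost exactly independent. The exceptional pairs are controlled by a Fourier estimate of the kind used in Littlewood–Offord theory [23].

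**Lemma 5.** *There is a constant $C_1$ with the following property. Suppose that $t\ge6\ln N$, $rt=o(N)$, $P\le N^2$, and*
$$
P\,I(\psi)\sqrt{\frac r{2\pi N}}\le(1-\eta)^4\,\frac N2\ln\frac N{C_1rt}.\tag{D1}
$$
*Then there is a deterministic set $\mathcal W\subset\mathbb R^N$ such that, for every $n\le P$ and every fixed measurable $O$ with $|O|\le1$,*
$$
\mathbb E\Big|\int_{\mathcal W}O\,L\,d\nu-\int O\,d\nu\Big|\le Ce^{-t/3},\qquad L(w)=\prod_{\mu\le n}\chi(w\cdot\xi^\mu).
$$
*The expectation is over the patterns.*

*Proof.* **Exceptional weights.** Define
$$
\Psi(w)=\mathbb E\,\psi(w\cdot\xi/\sqrt r),\qquad\Gamma(w,w')=\mathbb E\big[\psi(w\cdot\xi/\sqrt r)\,\psi(w'\cdot\xi/\sqrt r)\big].
$$
Fourier inversion gives
$$
\Gamma(w,w')=\frac1{4\pi^2}\iint\hat\psi(x)\hat\psi(x')\prod_{i}\cos\frac{xw_i+x'w_i'}{\sqrt r}\,dx\,dx',
$$
and a similar single integral for $\Psi$. The coordinates of $w$ have bounded density and bounded support. Thus, for real $d\ge1$ and any shift $z$,
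$$
\mathbb E_\nu|\cos(\lambda w_1+z)|^d\le C(1+|\lambda|^{-1})\,d^{-1/2}.
$$
On the support of $\hat\psi$ we have $|x|/\sqrt r\ge c/\sqrt r$. By Jensen's inequality, the $d$-th absolute moments of $\Psi$ under $\nu$ and of $\Gamma$ under $\nu\otimes\nu$ are at most $C^d(C\sqrt{r/d})^N$. Take $d=N/t$ and apply Markov's inequality. For a suitable $C_1$, the sets $\{|\Psi|>e^{-t}\}$ and $\{|\Gamma|>e^{-t}\}$ both have measure at most
$$
q:=(C_1rt/N)^{N/2}\le e^{-N}.
$$

**Truncation.** For $0<\theta\le1$, the function $\varphi=(1+\psi)^{1+\theta}-1-(1+\theta)\psi$ is nonnegative and Schwartz. Also $\theta^{-1}\int\varphi\to I(\psi)$ as $\theta\to0$. Fix $\theta$ such that $\int\varphi\le\theta I(\psi)/(1-\eta)$. We have
$$
\mathbb E\,\varphi(w\cdot\xi/\sqrt r)=\frac1{2\pi}\int\hat\varphi(x)\prod_i\cos\frac{xw_i}{\sqrt r}\,dx .
$$
For $|x|\le\sqrt r/2$, the product lies in $[0,e^{-x^2|w|^2/(2r)}]$. Since $|\hat\varphi|\le\int\varphi$ and $|w|\ge(1-\eta)\sqrt N$, this range contributes at most
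$$
\theta(1-\eta)^{-2}I(\psi)\sqrt{r/(2\pi N)} .
$$
Let $\mathrm{Err}(w)$ be the absolute value of the remaining part of the integral. Its $\nu$-mean is at most $Ce^{-cN}$, because $\sup_{|\lambda|\ge1/2}\mathbb E_\nu|\cos\lambda w_1|<1$. Set
$$
\mathcal W=\{w\in\operatorname{supp}\nu:\ |\Psi(w)|\le e^{-t},\ \mathrm{Err}(w)\le N^{-2}\}.
$$
Then $\nu(\mathcal W^c)\le Ce^{-cN}$. For $w\in\mathcal W$, independence of the patterns and (D1) give
$$
\mathbb EL=1+O(N^2e^{-t}),\qquad\mathbb EL^{1+\theta}\le Cq^{-\theta(1-\eta)^2}.
$$
Define $\tilde L=L\,1\{L\le q^{-(1-\eta)}\}$. It satisfies
$$
\mathbb E(L-\tilde L)\le q^{\theta(1-\eta)}\,\mathbb EL^{1+\theta}\le Cq^{\theta\eta(1-\eta)}\le Ce^{-cN}.
$$

**Second moment.** If $w,w'\in\mathcal W$ and $|\Gamma(w,w')|\le e^{-t}$, then
$$
\mathbb E[\tilde L(w)\tilde L(w')]\le(1+3e^{-t})^n\le1+CN^2e^{-t}.
$$
For the other pairs in $\mathcal W^2$, this expectation is at most $2q^{-(1-\eta)}$, and these pairs have measure at most $q$. Hence, for $0\le O\le1$,
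$$
\operatorname{Var}\int_{\mathcal W}O\tilde L\,d\nu\le CN^2e^{-t}+Ce^{-cN}.
$$
Combine this with the bounds on $\mathbb EL$, $\mathbb E(L-\tilde L)$ and $\nu(\mathcal W^c)$. Since $6\ln N\le t=o(N)$, the total error is at most $CNe^{-t/2}\le Ce^{-t/3}$. A general $O$ is the difference of its positive and negative parts. ∎

### 4. Proof of Theorems 1(b), 2(b) and 2(c)

Assume the hypotheses of Lemma 5, which we verify at the end. Define
$$
\hat\nu(dw)=1_{\mathcal W}(w)\prod_{\mu\le P}\chi(w\cdot\xi^\mu)\,\nu(dw).
$$
Lemma 5 with $O=1$ shows that the mass of $\hat\nu$ lies in $[1/2,2]$ w.h.p.

Fix a pattern $\xi=\xi^\mu$, a set $R$ as in Lemma 4, and a spin $j$. Condition on $\xi$, and apply Lemma 5 to the other $P-1$ patterns, with $O$ equal to one third of the integrand in Lemma 4. By Markov's inequality and a union bound over $j$,
$$
\int\xi_jw_j\operatorname{sign}(w\cdot\xi^R)\,\hat\nu(dw)\ge\tfrac12c_0N^{-1/2}\qquad\text{for all }j,
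$$
except with probability $CN^{3/2}e^{-t/3}$.

Draw $N_h=\lceil C_2Nt\rceil$ weight vectors independently from the normalized $\hat\nu$. Say that the pair $(\mu,R)$ *fails* unless
$$
\xi_j\sum_aw_{ja}\operatorname{sign}(w_a\cdot\xi^R)>0\qquad\text{for all }j .
$$
When the preceding bound holds and the mass is at most $2$, the summands are bounded and have mean at least $c_0N^{-1/2}/4$. For large $C_2$, Hoeffding's inequality then bounds the probability of failure by $Ne^{-t}$. So each pair fails, jointly with the mass lying in $[1/2,2]$, with probability at most $CN^{3/2}e^{-t/3}$. We now choose $t$.

* For arbitrary errors, take $t=3(r+4)\ln N$. There are at most $2N^{r+2}$ pairs with $|R|\le r$, so w.h.p. none fails.
* For random errors, take $t=24\ln N$. The sum over $\mu$ of the fraction of failing $r$-subsets has mean $O(N^{-9/2})$ on the event above. So w.h.p. this fraction is at most $N^{-4}$ for every $\mu$.

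Almost surely no $w_a\cdot s$ vanishes, because $\hat\nu$ has a density. Set $b=0$ and multiply all weights by $\beta$. As $\beta\to\infty$, the sweep from $\xi^R$ ends at $\xi$ with probability tending to one for every pair that does not fail. A sufficiently large $\beta$ therefore meets the definition of Section II.

It remains to check the hypotheses of Lemma 5. In all three cases $P\le N^2$ and $rt=o(N)$.

* **Theorem 1(b).** With profile A, $r=1$ and $t=15\ln N$, condition (D1) reads
$$
P\le(1-o(1))(1-\eta)^4\frac{\sqrt{2\pi}}{2I(\psi)}\,N^{3/2}\ln N .
$$
The coefficient tends to $\sqrt{2\pi}/(4(1-\ln2))=c_*$ as $\eta\to0$.
* **Theorem 2(b).** With profile B, $t=24\ln N$ and $r\le N/\ln^2N$, the logarithm in (D1) is at least $\frac13\ln(N/r)$ for large $N$. So $P\le cP_r$ suffices.
* **Theorem 2(c).** With profile B, $t\le15r\ln N$ and $r\le N^{1/2-\varepsilon}$, that logarithm is at least $\varepsilon\ln N$ for large $N$. So $P\le c\,\varepsilon P_r$ suffices.

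In each case $N_h=O(Nt)$ is the stated width. ∎
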